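\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.0in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Sm}{\mathsf{S}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{\textbf{On the number of geodesic pieces in Kantorovich's theorem on Newton's method in Riemannian manifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The affine invariant Kantorovich theorem on a complete Riemannian manifold tests a majorant condition along broken geodesics with two pieces, and its robust version uses three. We show that the right number is two for both. With one piece the theorem fails for every majorant function, even for metrics arbitrarily close to the Euclidean one: Newton's method can be attracted to a $2$-cycle from the base point and from all but an arbitrarily small fraction of the ball. In contrast, with a smaller constant in Kantorovich's criterion, one piece gives a robust theorem on every locally symmetric space, the constant depending only on the rank. The same holds, with a constant depending on the manifold, on compact manifolds whose sectional curvature never vanishes and on compact analytic surfaces. These constants are independent of the condition number of the derivative. The reason is that on such manifolds the one-piece condition forces a bound on the curvature tensor conjugated by the derivative. Finally, a three-dimensional example shows that under the one-piece condition there is no radius of convergence around a zero that is independent of the geometry.
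\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:int}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In many problems of optimization and numerical linear algebra the unknown is a unit vector, a subspace, a rotation or a positive definite matrix. Such problems can be written as $X(p)=0$ for a vector field $X$ on a Riemannian manifold $\M$; see \cite{AMS,ADMMS,EAS,Smith}. Newton's method for this equation is the iteration of
\begin{equation}\label{eq:newton}
N_X(q)=\exp_q\left(-\nabla X(q)^{-1}X(q)\right).
\end{equation}

Kantorovich's theorem certifies, from data around a point $p_0$, that a zero exists and that this iteration finds it. It was brought to Riemannian manifolds by Ferreira and Svaiter \cite{FS2002}, and Smale's point estimates followed in the work of Dedieu, Priouret and Malajovich \cite{DPM}. Alvarez, Bolte and Munier \cite{ABM} and Li and Wang \cite{LW2006,LW2008} obtained theorems that involve no geometric constant. They are called affine invariant because the variation of $\nabla X$ is measured after transport to $p_0$ and multiplication by $\nabla X(p_0)^{-1}$. Building on \cite{FS2012}, Bittencourt and Ferreira \cite{BF} proved a robust version, in which the method may start anywhere in a prescribed ball around $p_0$.

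Parallel transport depends on the path, so an affine invariant hypothesis has to say along which paths it is tested. In \cite{ABM,LW2008} these are the broken geodesics from $p_0$ with two pieces, and in \cite{BF} those with three. The most economical choice would be one piece, that is, the geodesics issuing from $p_0$. In a Banach space this is enough, at the price of a smaller constant, since a centre-Lipschitz condition already suffices \cite{GH}. On manifolds the one-piece condition has been used around a known zero \cite{BFlocal,FSilva}, where it gives a radius of convergence that depends on how fast geodesics spread. It is then natural to ask whether the extra pieces and this geometric constant are needed.

In the present paper we answer both questions. The third piece is never needed (Theorem~\ref{th:all}). The second piece cannot be dropped, however small the constant in Kantorovich's criterion, even if the metric is almost flat (Theorem~\ref{th:flat}) or $\nabla X(p_0)$ is orthogonal (Theorem~\ref{th:orth}). The latter example also shows that the local radius must depend on the geometry.

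Our main result, Theorem~\ref{th:main}, is that with a smaller constant the second piece \emph{can} be dropped on locally symmetric spaces and on two classes of compact manifolds. This covers spheres, hyperbolic spaces, Grassmannians, compact Lie groups and cones of positive definite matrices, with their usual invariant metrics. Convergence is governed by the conjugated curvature tensor $\nabla X(p_0)^{-1}\,\Rm\,\nabla X(p_0)$, which may be very large even when $\Rm$ is small. We show that on these manifolds the one-piece condition itself bounds this tensor. On symmetric spaces the proof comes down to the fact that $1/3$ is not a multiple of $1/2$.

The formulas in normal coordinates and the root decomposition that we use are classical. The proof of item (iii) of Theorem~\ref{th:all} uses the invariant regions of \cite{FS2002,BF}. Lemma~\ref{le:alt} is an elementary relative of the results on alternating holonomy-valued tensors in \cite{OR}. Our counterexamples concern the majorant condition of \cite{ABM,BF}, not the conditions of \cite{LW2006}, which bound the whole second covariant derivative.

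Section~\ref{sec:aux} fixes the notation, and the theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:kant} contains the results valid on every manifold. The main theorem is proved in Section~\ref{sec:proof} and the counterexamples are built in Section~\ref{sec:ex}. Special cases are given in Section~\ref{sec:spec}, and Section~\ref{sec:final} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notation and auxiliary results}\label{sec:aux}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Manifolds are smooth, connected, complete and of finite dimension at least two. Open and closed balls are denoted by $B(p,r)$ and $B[p,r]$. For a curve $\xi$, the length of $\xi|_{[a,b]}$ is $\ell[\xi,a,b]$ and the parallel transport from $\xi(a)$ to $\xi(b)$ is $P_{\xi,a,b}$. The curvature tensor is $\Rm(Y,Z)=\nabla_Y\nabla_Z-\nabla_Z\nabla_Y-\nabla_{[Y,Z]}$. The norm of a multilinear map is its supremum over unit vectors, and $\cond A=\|A\|\|A^{-1}\|$.

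Fix $p_0\in\M$ and let $V=T_{p_0}\M$. For $x\in V$, let $P_x$ be the parallel transport along $t\mapsto\exp_{p_0}(tx)$, $0\le t\le1$. Put
\[
\theta_x=P_x^{-1}\circ d(\exp_{p_0})_x,\qquad \Rm_x(u,v)=P_x^{-1}\Rm(P_xu,P_xv)P_x .
\]
Define the skew-symmetric operators $\omega_x(u)$ on $V$ by
\[
P_x^{-1}\nabla_u\big(P_xY(x)\big)=DY(x)u+\omega_x(u)Y(x),\qquad Y:V\to V,
\]
where the covariant derivative is taken along the map $\exp_{p_0}$. This map need not be injective.

Given an invertible operator $A$ on $V$, put
\[
\Sm_x(u,v)=A^{-1}\Rm_x(u,v)A,\qquad \Omega_x(u)=A^{-1}\omega_x(u)A,\qquad m(s)=\max_{\|x\|\le s}\|\Sm_x\| .
\]
The norm of a skew-symmetric operator $Z$ is its spectral radius, so $\|Z\|\le\|A^{-1}ZA\|$. Hence
\begin{equation}\label{eq:skew}
\|\Rm_x\|\le\|\Sm_x\|,\qquad \|\Rm_x-\Rm_0\|\le\|\Sm_x-\Sm_0\|,\qquad\|\omega_x\|\le\|\Omega_x\| .
\end{equation}

\begin{lemma}\label{le:cartan}
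For all $x,u\in V$,
\begin{equation}\label{eq:cartan}
\theta_xu=u+\int_0^1t(1-t)\,\Rm_{tx}(x,\theta_{tx}u)x\,dt,\qquad
\Omega_x(u)=\int_0^1t\,\Sm_{tx}(x,\theta_{tx}u)\,dt .
\end{equation}
If $m(s)s^2\le1$ and $\|x\|\le s$, then
\begin{equation}\label{eq:bounds}
\|\theta_x\|\le\tfrac65,\qquad\|\theta_x-I\|\le\tfrac15m(s)s^2,\qquad\|\Omega_x\|\le\tfrac35m(s)s .
\end{equation}
\end{lemma}
\begin{proof}
The function $J(t)=t\theta_{tx}u$ solves Jacobi's equation $J''=\Rm_{tx}(x,J)x$ with $J(0)=0$ and $J'(0)=u$. Two integrations give the first formula. For $w\in V$, the field $E=P_{t(x+\sigma u)}w$ along $c(t,\sigma)=\exp_{p_0}(t(x+\sigma u))$ satisfies $\nabla_t\nabla_\sigma E=\Rm(\partial_tc,\partial_\sigma c)E$. One integration and conjugation by $A$ give the second formula. By the first formula, $T=\max_{\|x\|\le s}\|\theta_x\|$ satisfies $T\le1+T/6$, and \eqref{eq:bounds} follows.
\end{proof}

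The manifold is \emph{locally symmetric} if $\nabla\Rm=0$; in that case $\Rm_x=\Rm_0$ for all $x$. Its \emph{rank} is the dimension of a maximal flat of its universal cover.

\begin{lemma}\label{le:roots}
Let $\M$ be locally symmetric of rank $r$ and let $\nu\in V$. There is an orthogonal decomposition $V=\mathfrak a\oplus V_1\oplus\dots\oplus V_N$, with $\nu\in\mathfrak a$, $\dim\mathfrak a=r$, $V_j\neq0$ and $N$ bounded in terms of $r$. There are also unit vectors $e_j\in\mathfrak a$ and real numbers $k_j\ne0$ such that, for $H,H'\in\mathfrak a$ and every unit vector $y\in V_j$:
\begin{itemize}
\item[(i)] $\Rm_0(H,H')=0$ and $\Rm_0(y,H)=\langle H,e_j\rangle\Rm_0(y,e_j)$;
\item[(ii)] $\Rm_0(y,e_j)H=k_j\langle H,e_j\rangle y$ and $\Rm_0(y,e_j)y=-k_je_j$;
\item[(iii)] every eigenvalue of $\Rm_0(y,e_j)$ has the form $ilk_j/2$, with $l\in\mathbb Z$ and $|l|\le4$.
\end{itemize}
\end{lemma}
\begin{proof}
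This is the restricted root decomposition; see \cite[Chapters IV--VII]{Helgason}. The tensor $\Rm_0$ is a direct sum of a zero tensor, whose space we put in $\mathfrak a$, and of tensors of irreducible symmetric spaces. Duality only changes the sign of such a tensor. So it suffices to treat an irreducible space of noncompact type, where $\mathfrak g=\mathfrak k\oplus V$ and $\Rm_0(u,v)=-\ad[u,v]|_V$.

Take a maximal abelian subspace $\mathfrak a\ni\nu$ of $V$. Its restricted roots form a root system, possibly nonreduced, so their number is bounded in terms of $r$. For a positive root $\alpha_j=\|\alpha_j\|\langle\cdot,e_j\rangle$, let $V_j$ be the projection of its root space to $V$, and let $k_j=-\|\alpha_j\|^2$. For each unit $y\in V_j$ there is $z\in\mathfrak k$ with
\[
[H,y]=\alpha_j(H)z,\qquad[H,z]=\alpha_j(H)y,\qquad[z,y]=\|\alpha_j\|e_j .
\]
This gives (i), (ii) and $\Rm_0(y,e_j)=\|\alpha_j\|\ad z|_V$. The elements $e_j,y,z$ span a copy of $\mathfrak{sl}_2$, and in its complexification $z$ is conjugate to $ie_j$. Hence the nonzero eigenvalues of $\ad z$ have the form $i\alpha(e_j)=il\|\alpha_j\|/2$, where $\alpha$ is a root. Here $l=2\langle\alpha,\alpha_j\rangle/\|\alpha_j\|^2$ is a Cartan integer, so $|l|\le4$.
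\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robust Kantorovich's theorem with one geodesic piece}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We first recall the hypotheses of \cite{ABM,BF}. Let $0<R<\infty$.

\begin{definition}
The class $\G_k(p_0,R)$ consists of the curves of length less than $R$ that start at $p_0$ and are made of $k-1$ minimizing geodesics followed by one arbitrary geodesic. Constant pieces are allowed.
\end{definition}

\begin{definition}\label{def:maj}
Let $X$ be a $C^1$ vector field on $B(p_0,R)$ with $\nabla X(p_0)$ nonsingular. A $C^1$ function $f:[0,R)\to\mathbb R$ is a majorant function for $X$ with respect to $\G_k(p_0,R)$ if
\[
\left\|\nabla X(p_0)^{-1}\left[P_{\xi,t,0}\nabla X(\xi(t))P_{\xi,s,t}-P_{\xi,s,0}\nabla X(\xi(s))\right]\right\|\le f'(\ell[\xi,0,t])-f'(\ell[\xi,0,s])
\]
for all $\xi\in\G_k(p_0,R)$ and $0\le s\le t$, and if
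\begin{itemize}
\item[{\bf h1.}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2.}] $f'$ is convex and strictly increasing;
\item[{\bf h3.}] $f$ has a zero in $(0,R)$, the smallest one being denoted by $t_*$.
\end{itemize}
\end{definition}

From now on,
\[
A=\nabla X(p_0),\qquad b=A^{-1}X(p_0),\qquad\beta=\|b\|,
\]
\[
F(x)=A^{-1}P_x^{-1}X(\exp_{p_0}x),\qquad B_x=A^{-1}P_x^{-1}\nabla X(\exp_{p_0}x)P_x .
\]
Thus $B_0=I$, and for $k=1$ the inequality in Definition~\ref{def:maj} reads
\begin{equation}\label{eq:one}
\|B_{te}-B_{se}\|\le f'(t)-f'(s),\qquad\|e\|=1,\quad0\le s\le t<R .
\end{equation}
Our main result uses only the case $s=0$.

\begin{theorem}\label{th:main}
Let $\M$ be one of the following:
\begin{itemize}
\item[(a)] a locally symmetric space;
\item[(b)] a compact manifold whose sectional curvature never vanishes;
\item[(c)] a compact surface whose Gauss curvature has no zero of infinite order.
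\end{itemize}
There is $\varepsilon\in(0,1/50]$, depending only on the rank in case (a) and only on $\M$ in cases (b) and (c), with the following property. Let $\tau>0$ and let $X$ be a $C^1$ vector field on $B(p_0,\tau)$ such that $\nabla X(p_0)$ is nonsingular and
\begin{equation}\label{eq:hyp}
\|B_x-I\|\le\varepsilon\quad\text{for }\|x\|<\tau,\qquad\qquad\beta\le\varepsilon\tau .
\end{equation}
Then $X$ has exactly one zero $p_*$ in $B[p_0,10\varepsilon\tau]$, and $d(p_0,p_*)\le2\beta$. For every $q_0\in B[p_0,\varepsilon\tau]$ the sequence $q_{k+1}=N_X(q_k)$ is well defined, and
\[
d(q_k,p_*)\le3\varepsilon\tau\,8^{-k},\qquad k=0,1,\ldots
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:hyp} holds if $f$ is a majorant function with respect to $\G_1(p_0,R)$ and some $\tau<R$ satisfies $f'(\tau)\le\varepsilon-1$ and $\beta\le f(0)\le\varepsilon\tau$. Every compact analytic surface falls under (c) or is flat. Since $\nabla X(p_*)$ is nonsingular, the convergence is eventually superlinear \cite{FFY}, and quadratic for smooth $X$ \cite{AMS}.
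\end{remark}

Without some assumption on the manifold, no theorem of this kind holds.

\begin{theorem}\label{th:flat}
Let $f:[0,R)\to\mathbb R$ be any $C^1$ function satisfying {\bf h1}--{\bf h3}. Let $n\ge2$, $l\in\mathbb N$ and $\eta>0$. There are a complete metric on $\mathbb R^n$, within $\eta$ of the Euclidean metric in the $C^l$ norm, and a smooth vector field $X$ on $B(p_0,R)$, where $p_0=0$, such that:
\begin{itemize}
\item[(i)] $f$ is a majorant function for $X$ with respect to $\G_1(p_0,R)$, and $\beta\le f(0)$;
\item[(ii)] Newton's method tends to an attracting cycle of period two when started at $p_0$, or at any point of $B(p_0,R)$ outside a subset of relative volume less than $\eta$.
\end{itemize}
Moreover, the $n$-torus has smooth metrics, arbitrarily $C^\infty$-close to a flat one, for which no $\varepsilon$ has the property stated in Theorem~\ref{th:main}.
\end{theorem}

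In these examples $\nabla X(p_0)$ is ill conditioned. If large curvature is allowed, it can be perfectly conditioned.

\begin{theorem}\label{th:orth}
Let $\eta>0$. There are a complete metric on $\mathbb R^3$, a point $p_0$ at which the exponential map is a diffeomorphism, a smooth gradient field $X$ and a number $L>0$ such that $\nabla X(p_0)$ is orthogonal,
\begin{equation}\label{eq:radL}
\|B_{te}-B_{se}\|\le L(t-s),\qquad\|e\|=1,\quad0\le s\le t,
\end{equation}
and whichever of the following we choose holds:
\begin{itemize}
\item[(i)] $X(p_0)=0$, and $N_X$ has a cycle of period two in $B(p_0,\eta/L)$;
\item[(ii)] $L\beta\le\eta$, and $N_X(p_0)$ belongs to a cycle of period two.
\end{itemize}
\end{theorem}

The last theorem records what is true on every manifold. Its item (iii) has the ball of starting points of \cite[Theorem 1]{BF}, with $\G_2$ in place of $\G_3$.

\begin{theorem}\label{th:all}
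Let $f$ be a majorant function for $X$ with respect to $\G_1(p_0,R)$, and let $\beta\le f(0)$.
\begin{itemize}
\item[(i)] $X$ has a zero in $B[p_0,t_*]$.
\item[(ii)] Suppose that $X$ is $C^2$ and that $2f(0)-f(r)+2rf'(r)<0$ for some $r\in(0,R)$. Then $X$ has exactly one zero in $B[p_0,r]$, and the flow $\dot q=-\nabla X(q)^{-1}X(q)$ converges to it from every point of this ball.
\item[(iii)] Suppose that $f$ is also a majorant function with respect to $\G_2(p_0,R)$ and that $0\le2\rho<\sup(-f)$. Then Newton's method converges to a zero of $X$ from every point of $B[p_0,\rho]$.
\end{itemize}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Kantorovich's theorem on an arbitrary manifold}\label{sec:kant}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We first prove a version of Theorem~\ref{th:main} in which a bound on the conjugated curvature is assumed.

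\begin{theorem}\label{th:aux}
Let $\rho>0$, let $X$ be $C^1$ near $B[p_0,\rho]$ and let $\nabla X(p_0)$ be nonsingular. Assume that
\[
\|B_x-I\|\le\tfrac1{50}\quad\text{for }\|x\|\le\rho,\qquad m(\rho)\rho^2\le\tfrac1{50},\qquad\beta\le\tfrac{\rho}{10}.
\]
Then $X$ has exactly one zero $p_*$ in $B[p_0,\rho]$, and $d(p_0,p_*)\le2\beta$. Newton's method is well defined from every $q_0\in B[p_0,\rho/10]$, and $d(q_k,p_*)\le\frac3{10}\rho\,8^{-k}$.
\end{theorem}

Note that $m(\rho)\le\cond A\cdot\max_{B[p_0,\rho]}\|\Rm\|$. By Theorems~\ref{th:flat} and~\ref{th:orth}, a bound on only one of these two factors would not do.

\subsection{Relationship between the curvature and the vector field}
Differentiating $X(\exp_{p_0}x)=P_xAF(x)$ gives
\begin{equation}\label{eq:basic}
DF(x)u+\Omega_x(u)F(x)=B_x\theta_xu .
\end{equation}
Since $\theta_{tx}x=x$ and $\Omega_{tx}(x)=0$, it follows that
\begin{equation}\label{eq:radial}
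F(x)=b+\int_0^1B_{tx}x\,dt .
\end{equation}

\begin{lemma}\label{le:seg}
Assume that $m(s)s^2\le1$ and that $\|B_y-I\|\le\varepsilon$ for $\|y\|\le s$. For every segment $y=x+tu$, $-1\le t\le1$, contained in this ball,
\[
\left\|\int_{-1}^1\big[\Omega_y(u)(b+y)-(\theta_y-I)u\big]\,dt\right\|\le6\varepsilon s .
\]
\end{lemma}
\begin{proof}
Let $E(y)=F(y)-b-y$. By \eqref{eq:radial}, $\|E(y)\|\le\varepsilon s$. By \eqref{eq:basic}, the integrand equals
\[
-\frac{d}{dt}E(y)-\Omega_y(u)E(y)+(B_y-I)\theta_yu .
\]
As $\|u\|\le s$, the bounds \eqref{eq:bounds} show that the three terms contribute at most $2\varepsilon s$, $\frac65\varepsilon s$ and $\frac{12}5\varepsilon s$.
\end{proof}

This lemma controls one part of the conjugated curvature, namely
\begin{equation}\label{eq:mu}
\mu=\max_{\|x\|=\|u\|=1}\left\|\Sm_0(x,u)x-\tfrac13\Rm_0(x,u)x\right\| .
\end{equation}

\begin{lemma}\label{le:mu}
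There is an absolute constant $C_0$ with the following property. Let $s>0$ and $\bar m,D\ge0$ with $\bar ms^2\le1$. Assume that, for $\|y\|\le s$,
\[
\|\Sm_y\|\le\bar m,\qquad\|\Sm_y-\Sm_0\|\le D\bar ms,\qquad\|B_y-I\|\le\varepsilon .
\]
Then $\mu\le C_0\left(\varepsilon s^{-2}+\bar m^2s^2+D\bar m(s+\beta)\right)$.
\end{lemma}
\begin{proof}
All implied constants below are absolute. Take $\|x\|=\|u\|=s/2$ and $y=x+tu$, $-1\le t\le1$. Apply Lemma~\ref{le:seg} to $(x,u)$ and to $(-x,-u)$, and subtract:
\begin{multline}\label{eq:diff}
\int_{-1}^1\Big[\big(\Omega_y(u)-\Omega_{-y}(-u)\big)b+\big(\Omega_y(u)+\Omega_{-y}(-u)\big)y\\
-(\theta_y+\theta_{-y}-2I)u\Big]\,dt=O(\varepsilon s).
\end{multline}
Let $\Delta=\max_{\|z\|\le s}\|\theta_z-\theta_{-z}\|$. By \eqref{eq:skew}--\eqref{eq:bounds} we have $\Delta\le\frac25D\bar ms^3+\Delta/6$, so $\Delta\le D\bar ms^3$. The second formula in \eqref{eq:cartan} then gives
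\[
\Omega_y(u)-\Omega_{-y}(-u)=O(D\bar ms^3).
\]
Since $\Rm_0(y,u)=\Rm_0(x,u)$, the same formulas give
\begin{align*}
\Omega_{\pm y}(\pm u)&=\tfrac12\Sm_0(x,u)+O(\bar m^2s^4+D\bar ms^3),\\
(\theta_{\pm y}-I)u&=\tfrac16\Rm_0(x,u)y+O(\bar m^2s^5+D\bar ms^4).
\end{align*}
Insert these in \eqref{eq:diff} and use $\int_{-1}^1y\,dt=2x$. We obtain
\[
2\Sm_0(x,u)x-\tfrac23\Rm_0(x,u)x=O\left(\varepsilon s+\bar m^2s^5+D\bar ms^3(s+\beta)\right).
\]
Division by $s^3$ ends the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:aux}}
Write $\delta=1/50$ and let $\|x\|\le\rho$. By \eqref{eq:radial},
\[
\|x-F(x)\|\le\beta+\delta\|x\|\le\rho/5,
\]
and so $\|F(x)\|\le6\rho/5$. By \eqref{eq:basic} and \eqref{eq:bounds},
\[
\|DF(x)-I\|\le\tfrac65\delta+\tfrac15\delta+\tfrac{18}{25}\delta\le3\delta .
\]
Hence $x\mapsto x-F(x)$ is a contraction of the closed ball of radius $\rho$ in $V$. Its fixed point $x_*$ satisfies $\|x_*\|\le\beta/(1-\delta)\le\rho/9$. Since $\exp_{p_0}$ maps this ball onto $B[p_0,\rho]$, the point $p_*=\exp_{p_0}x_*$ is the only zero of $X$ there.

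Now let $e=\|x-x_*\|\le\rho/4$ and $q=\exp_{p_0}x$. Newton's step at $q$ is $P_xv$, where $v=-B_x^{-1}F(x)$. We have
\[
\|v+x-x_*\|\le3\delta e+\frac{\delta}{1-\delta}(1+3\delta)e\le5\delta e,\qquad\|v\|\le1.1\,e .
\]
The geodesic with initial velocity $P_xv$ is $\exp_{p_0}y(t)$, where
\[
\dot y=\theta_y^{-1}w,\qquad\dot w=-\omega_y(\dot y)w,\qquad y(0)=x,\quad w(0)=v .
\]
As long as $\|y\|\le\rho$, we have $\|w\|=\|v\|$ and $\|\theta_y^{-1}-I\|\le\delta/4$, so $\|\dot y\|\le1.2\,e$. Since $\rho/9+2.2\,e<\rho$, the solution exists and stays in the ball for $0\le t\le1$. Moreover,
\[
\|\dot w\|\le\tfrac35(\delta/\rho)(1.2\,e)(1.1\,e)\le\delta e/5,
\]
which gives $\|\dot y-v\|\le\delta e$. Therefore $N_X(q)=\exp_{p_0}y(1)$ with $\|y(1)-x_*\|\le6\delta e\le e/8$.

Every $q_0\in B[p_0,\rho/10]$ equals $\exp_{p_0}x_0$ for some $x_0$ with $\|x_0-x_*\|\le\rho/10+\rho/9\le\rho/4$. By induction, $q_k=\exp_{p_0}x_k$ with $\|x_k-x_*\|\le8^{-k}\rho/4$. Finally, $d(q_k,p_*)\le\frac65\|x_k-x_*\|$ by \eqref{eq:bounds}.\qed

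\subsection{Proof of Theorem~\ref{th:all}}
(i) By \eqref{eq:one} and \eqref{eq:radial}, $\|x-F(x)\|\le f(\|x\|)+\|x\|$. The right-hand side increases with $\|x\|$. Hence $x\mapsto x-F(x)$ maps the closed ball of radius $t_*$ into itself, and Brouwer's theorem gives a zero.

(ii) Convexity gives $f(r)\le f(0)+rf'(r)$, so the assumption implies $f'(r)<0$. Thus $B_x$ is nonsingular and $\|B_x^{-1}\|\le1/|f'(r)|$ for $\|x\|\le r$. If $\|x\|=r$ and $v=-B_x^{-1}F(x)$, then \eqref{eq:one} and \eqref{eq:radial} give
\[
\|v+x\|\le\frac{\|B_xx-F(x)\|}{|f'(r)|}\le\frac{2f(0)-f(r)+rf'(r)}{|f'(r)|}<r .
\]
Hence $\langle v,x\rangle<0$. By the first variation formula, $d(p_0,\cdot)$ has negative upper right derivative along the flow wherever it equals $r$. So $B[p_0,r]$ is forward invariant, and there is no zero at distance $r$.

Along the flow $\|X\|$ decays like $e^{-t}$, and $\nabla X^{-1}$ is bounded on the compact ball. Thus every trajectory has finite length and tends to a zero. At a zero the linearization of the flow is $-I$, so the basins are relatively open. The ball is connected, hence there is only one zero.

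(iii) Put $g=f+2\rho$. It is a majorant function with respect to $\G_2(p_0,R)$. Its smallest zero $s_*$ exceeds $\rho$, because $g(t)>2\rho-t$. On $[0,s_*)$ we have $g'<0<g$ and $t<t^+<s_*$, where $t^+=t-g(t)/g'(t)$. Following \cite{FS2002,BF}, let
\[
K(t)=\left\{q:\ d(p_0,q)\le t,\ \ \|\nabla X(q)^{-1}X(q)\|\le t^+-t\right\},\qquad0\le t<s_* .
\]
For $q\in K(t)$, follow a minimizing geodesic from $p_0$ to $q$ and then the geodesic in \eqref{eq:newton} to $q^+=N_X(q)$. This curve has two pieces and length at most $t^+$. Let $P$ be the parallel transport along it. Definition~\ref{def:maj} and the convexity of $f'$ give
\[
\|\nabla X(q^+)^{-1}PA\|\le\frac1{|g'(t^+)|},\qquad
\|A^{-1}P^{-1}X(q^+)\|\le\int_t^{t^+}\big(g'(s)-g'(t)\big)\,ds=g(t^+).
\]
So $q^+\in K(t^+)$. Consequently, from any point of $K(t)$ the steps have total length at most $s_*-t$, and the iterates converge in $B[p_0,s_*]$. Since the steps tend to zero, the limit is a zero of $X$.

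For $\|x\|\le\rho$ we have $\|F(x)\|\le f(\rho)+2\rho=g(\rho)$ and $\|B_x^{-1}\|\le1/|g'(\rho)|$. Hence $B[p_0,\rho]\subset K(\rho)$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the proof of the main theorem}\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We have to deduce the curvature hypothesis of Theorem~\ref{th:aux} from \eqref{eq:hyp}. Lemma~\ref{le:mu} bounds $\mu$, but two obstacles separate $\mu$ from $\|\Sm_0\|$. The alternating part of $(x,u,w)\mapsto\Sm_0(x,u)w$ does not appear in $\mu$, and the two terms in \eqref{eq:mu} might cancel. The next lemma deals with the first obstacle.

\begin{lemma}\label{le:alt}
Assume that for every $\nu\in V$ there is a unit vector $H$ such that
\begin{equation}\label{eq:Q}
\|\Rm_0(y,\nu)\|\le Q\,\|\Rm_0(y,\nu)H\|\qquad\text{for all }y\in V .
\end{equation}
Then $\|\Sm_0\|\le Q(Q+2)(\mu+\|\Rm_0\|)$ for every invertible $A$.
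\end{lemma}
\begin{proof}
Fix a unit vector $z$. Put $\nu=(A^{-1})^Tz$ and $\Theta(w)=\Rm_0(Aw,\nu)$. The pair symmetry of the curvature tensor gives
\[
\langle\Sm_0(x,u)w,z\rangle=\langle\Theta(w)x,u\rangle .
\]
Hence $\|\Theta(x)x\|\le c\|x\|^2$, where $c=\mu+\|\Rm_0\|$. By \eqref{eq:Q}, $\|\Theta(H)\|\le Qc$. For a unit vector $w$, polarization gives $\|\Theta(w)H+\Theta(H)w\|\le2c$, and so $\|\Theta(w)H\|\le(Q+2)c$. A second use of \eqref{eq:Q} gives $\|\Theta(w)\|\le Q(Q+2)c$.
\end{proof}

\begin{proposition}\label{pr:sym}
If $\M$ is locally symmetric of rank $r$, then $\|\Sm_0\|\le C_r\,\mu$ for every invertible $A$, where $C_r$ depends only on $r$.
\end{proposition}
\begin{proof}
We may assume $\Rm_0\neq0$. Given $\nu$, apply Lemma~\ref{le:roots}. Let $y_j$ be the component of $y$ in $V_j$, and put $y_j'=\langle\nu,e_j\rangle y_j$. Then $\Rm_0(y,\nu)=\sum_j\Rm_0(y_j',e_j)$. Thus, for $H\in\mathfrak a$,
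\begin{equation}\label{eq:sum}
\|\Rm_0(y,\nu)\|\le2\sum_j|k_j|\,\|y_j'\|,\qquad
\|\Rm_0(y,\nu)H\|^2=\sum_jk_j^2\langle H,e_j\rangle^2\|y_j'\|^2 .
\end{equation}
If $\sigma>0$ is small in terms of $r$, the $N$ slabs $|\langle\cdot,e_j\rangle|<\sigma$ have too little measure to cover the unit sphere of $\mathfrak a$. A unit vector $H$ outside them satisfies \eqref{eq:Q} with $Q=2\sqrt N/\sigma$. Lemma~\ref{le:alt} now gives
\begin{equation}\label{eq:step1}
\|\Sm_0\|\le C_r'(\mu+\|\Rm_0\|).
\end{equation}

It remains to bound $\|\Rm_0\|$ by a multiple of $\mu$. Choose unit vectors $y,\nu$ with $\|\Rm_0(y,\nu)\|=\|\Rm_0\|$, and use the decomposition associated with this $\nu$. The claim is homogeneous in $\Rm_0$, so we may assume $\max_j|k_j|=|k_1|=1$. Then $\|\Rm_0\|\le2\sqrt N$ by \eqref{eq:sum}. We must therefore bound $\mu$ from below in terms of $r$, and we may assume $\mu\le1$.

Take a unit vector $w\in V_1$, and put
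\[
Z_0=\Rm_0(w,e_1),\qquad Z=A^{-1}Z_0A,\qquad v=e_1-ik_1w\in V\otimes\mathbb C .
\]
By Lemma~\ref{le:roots}(ii), $Z_0v=iv$. By \eqref{eq:mu}, the operator $Z-Z_0/3$ maps both $w$ and $e_1$ to vectors of norm at most $\mu$. Hence
\[
\|(Z-\tfrac i3I)v\|\le\mu\|v\| .
\]
On the other hand, let $p(t)=\prod_{l=-4}^4(t-il/2)$. Since $Z_0$ is diagonalizable, Lemma~\ref{le:roots}(iii) gives $p(Z_0)=0$, and so $p(Z)=0$. Write $p(t)=p(i/3)+\tilde p(t)(t-i/3)$. Evaluating at $Z$ and applying the result to $v$, we obtain
\[
0<|p(i/3)|\le\|\tilde p(Z)\|\,\mu .
\]
By \eqref{eq:step1}, $\|Z\|\le C_r'(1+2\sqrt N)$. So $\|\tilde p(Z)\|$ is bounded in terms of $r$, which gives the lower bound on $\mu$.
\end{proof}

We need two more observations. First, let $Av_j=\sigma_ja_j$, with $\sigma_1\ge\dots\ge\sigma_n$, be a singular value decomposition. Then
\[
\langle\Sm_0(a_n,a_1)v_1,v_n\rangle=(\sigma_1/\sigma_n)\langle\Rm_0(a_n,a_1)a_1,a_n\rangle .
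\]
Hence, if all sectional curvatures at $p_0$ have absolute value at least $\kappa_0$,
\begin{equation}\label{eq:cond}
\kappa_0\cond A\le\|\Sm_0\| .
\end{equation}

Second, on a compact manifold \eqref{eq:hyp} with $\varepsilon<1$ forces
\begin{equation}\label{eq:diam}
\tau\le\diam\M .
\end{equation}
Otherwise $X$ would be defined, with $\nabla X$ nonsingular, on all of $\M$. At a maximum of $\|X\|$ we would have $(\nabla X)^TX=0$ and hence $X=0$. So $X$ would vanish identically, which is absurd.

\begin{proposition}\label{pr:hidden}
In cases (a) and (b) there are $\varepsilon_0>0$ and $\Lambda\ge1$, depending only on the rank and only on $\M$ respectively, such that \eqref{eq:hyp} with $\varepsilon\le\varepsilon_0$ implies $m(\tau)\tau^2\le\Lambda$. In case (a) one can take $\Lambda=1$, and the assumption on $\beta$ is not needed.
\end{proposition}
\begin{proof}
We first find a number $\bar m$, and constants $C_1,C_2,D$ independent of $p_0$ and $A$, such that for all $y\in V$
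\begin{equation}\label{eq:data}
\|\Sm_y\|\le\bar m,\qquad\|\Sm_y-\Sm_0\|\le D\bar m\|y\|,\qquad\bar m\le C_1\mu+C_2 .
\end{equation}
In case (a), take $\bar m=\|\Sm_0\|$, $C_1=C_r$ and $C_2=D=0$.

In case (b), let $\kappa_0>0$ be the minimum of the absolute value of the sectional curvature, and let $\kappa_1=\max\|\Rm\|$. Take $\bar m=\kappa_1\cond A$ and $D=\max\|\nabla\Rm\|/\kappa_1$. The first two inequalities in \eqref{eq:data} are then immediate. For a unit vector $H$ and $y\perp H$ we have
\[
\|\Rm_0(y,H)\|\le\kappa_1\|y\|,\qquad\|\Rm_0(y,H)H\|\ge\kappa_0\|y\| .
\]
So \eqref{eq:Q} holds with $H=\nu/\|\nu\|$ and $Q=\kappa_1/\kappa_0$. The third inequality follows from Lemma~\ref{le:alt} and \eqref{eq:cond}.

Choose $a\in(0,1)$ with $C_0C_1a^2\le1/8$, and let $\varepsilon_0\le a^4$. Suppose that $\bar m\tau^2>\Lambda\geq1$. Then $s=a/\sqrt{\bar m}$ satisfies $s<\tau/\sqrt\Lambda$. Lemma~\ref{le:mu} and \eqref{eq:data} give
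\[
1\le C_0C_1\left(\frac{\varepsilon}{a^2}+a^2+D(s+\beta)\right)+\frac{C_2}{\bar m}
\le\frac14+C_0C_1D(s+\beta)+\frac{C_2}{\bar m}.
\]
In case (a) this is a contradiction. In case (b), \eqref{eq:diam} gives
\[
s+\beta\le(\Lambda^{-1/2}+\varepsilon_0)\diam\M,\qquad1/\bar m\le(\diam\M)^2/\Lambda .
\]
So we again reach a contradiction if $\Lambda$ is large and $\varepsilon_0$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
By Theorem~\ref{th:aux}, it suffices to find $\varepsilon\le1/50$ for which \eqref{eq:hyp} implies
\begin{equation}\label{eq:goal}
m(\rho)\rho^2\le\tfrac1{50},\qquad\text{where }\rho=10\varepsilon\tau .
\end{equation}
In cases (a) and (b), Proposition~\ref{pr:hidden} shows that any $\varepsilon\le\varepsilon_0$ with $100\Lambda\varepsilon^2\le1/50$ will do.

In case (c), suppose that \eqref{eq:goal} fails for a sequence of data with $\varepsilon_j\to0$. By continuity there are $s_j\le10\varepsilon_j\tau_j$ with $m_j(s_j)s_j^2=1/50$. By \eqref{eq:diam}, $s_j\to0$.

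Identify the tangent planes at the base points isometrically with $\mathbb R^2$, and let $\mathbf i$ be the rotation by $\pi/2$. Let $K_j$ be the Gauss curvature in the resulting normal coordinates. Then
\[
\Sm_y(u,v)=-K_j(y)\det(u,v)\,A_j^{-1}\mathbf iA_j .
\]
On the closed unit disc put
\[
k_j(z)=\frac{K_j(s_jz)}{\max_{\|y\|\le s_j}|K_j(y)|},\qquad
E_j=\frac{A_j^{-1}\mathbf iA_j}{\|A_j^{-1}\mathbf iA_j\|}.
\]
By compactness, there is $d$ such that the Taylor polynomials of degree $d$ of the $K_j$ at $0$ are bounded away from zero. Their maximum moduli on $\|y\|\le s_j$ are then at least $cs_j^d$ for some $c>0$, while the remainders are $O(s_j^{d+1})$. So, along a subsequence, $k_j$ converges uniformly to a nonzero polynomial $k$.

Since the curvature is bounded, $\theta_y\to I$ uniformly on $\|y\|\le s_j$. By \eqref{eq:cartan}, $\Omega_{s_jz}(s_ju)=-\frac1{50}\alpha_j(z;u)E_j$, where the scalar $1$-forms $\alpha_j$ converge uniformly to the nonzero polynomial form
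\[
\alpha(z;u)=\det(z,u)\int_0^1t\,k(tz)\,dt .
\]
Dividing the inequality of Lemma~\ref{le:seg} by $s_j$, we see that
\[
\int_\sigma E_j(b_j/s_j+z)\,\alpha_j\longrightarrow0
\]
for every segment $\sigma$ in the disc. The affine maps $z\mapsto E_j(b_j/s_j+z)$ have supremum norm at least $1$ on the disc. Divide them by this norm and pass to a subsequence converging to an affine map $\Phi\ne0$. Then $\int_\sigma\Phi\,\alpha=0$ for all segments $\sigma$, so $\Phi\,\alpha=0$. This is impossible, because $\Phi$ and $\alpha$ are nonzero and polynomial.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the need for the second piece}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem~\ref{th:flat}}
We begin with $n=2$. The idea is to let the first component of the field jump across a thin sector with vertex $p_0$. A very small rotation of the radial frames hides the jump, because the second component is much larger than the first. The parameters $w,\sigma,\delta,\lambda>0$ are chosen small, in this order.

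\medskip\noindent\emph{The field.} Put $c=f(0)/2$ and note that $2c\le t_*<R$. Put $L=2(f'(c/2)+1)/c>0$. By {\bf h2},
\begin{equation}\label{eq:slope}
f'(s')-f'(s)\ge L(s'-s),\qquad c/2\le s\le s'<R .
\end{equation}
Write $x=(x_1,x_2)$ and $t=x_1-c$. Fix $w\le c/4$ and smooth functions $\psi,\zeta,\chi_0$ on $\mathbb R$ as follows:
\begin{itemize}
\item $\psi$ is even and convex, equals $t^2$ for $|t|\le c/4$, and is affine for $t\ge c/2$;
\item $\zeta$ is supported in $(-w,w)$ and equals $1$ on $[-w/2,w/2]$;
\item $\chi_0$ takes values in $[0,1]$, equals $1$ on $(-\infty,-7]$ and vanishes on $[-6,\infty)$.
\end{itemize}
For $x_1>0$ let $\chi(x)=\chi_0\big(cx_2/(\sigma\delta^2x_1)\big)$. This function is constant along rays from the origin. Define
\[
G_1=t-\delta+3\delta\,\zeta(t)\chi(x),\qquad G_2=x_2-\sigma\psi(t),\qquad
\alpha=\frac{3\delta\,\zeta(t)}{G_2}\,d\chi ,
\]
where products with $\zeta(t)$ are extended by zero. On the support of $\zeta\,d\chi$ we have $G_2\le x_2<0$. So $\alpha$ is smooth, with compact support in $x_1\ge3c/4$. In polar coordinates it has the form $a(r,\varphi)\,d\varphi$.

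\medskip\noindent\emph{The metric.} Let $j(r,\varphi)$ be $\int_0^ra(s,\varphi)\,ds$, multiplied by a smooth cutoff equal to $1$ for $r\le3R/2$ and to $0$ for $r\ge2R$. Put
\[
g_\lambda=dr^2+(r+\lambda j)^2d\varphi^2 .
\]
For small $\lambda$ this is a smooth complete metric. It is Euclidean for $r\le c/2$ and for $r\ge2R$, and it tends to the Euclidean metric in $C^\infty$ as $\lambda\to0$. Its exponential map at $0$ is the identity.

The orthonormal polar frame is parallel along rays, and $\nabla_{\partial_\varphi}e_r=(1+\lambda\partial_rj)e_\varphi$. The frame $P_x$ is the polar frame rotated by $-\varphi$. Hence $\omega=\lambda\alpha\,\mathbf i$ for $r<3R/2$, where $\mathbf i$ is the rotation by $\pi/2$. On this disc define
\[
X(x)=P_x\big(\lambda G_1(x),\,G_2(x)\big).
\]
Then $P_x^{-1}\nabla X(x)P_x=\diag(\lambda,1)\,T_\lambda(x)$, where
\[
T_\lambda=\begin{pmatrix}dG_1-G_2\alpha\\ dG_2+\lambda^2G_1\alpha\end{pmatrix}\theta_x^{-1},\qquad
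T_0=\begin{pmatrix}1+3\delta\zeta'(t)\chi&0\\-\sigma\psi'(t)&1\end{pmatrix}.
\]
The matrix $T_\lambda(x)$ is smooth in $(\lambda,x)$ up to $\lambda=0$, and it is nonsingular for small parameters. We have $B_x=T_0(0)^{-1}T_\lambda(x)$, and $B_x=I$ for $r\le c/2$. Since $\partial_r\chi=0$,
\[
\|\partial_rT_0\|\le3\delta\max|\zeta''|+\sigma\max|\psi''| .
\]
So $\|\partial_rB_x\|\le L$ for $r\le R$ when $\sigma,\delta,\lambda$ are small. Together with \eqref{eq:slope}, this proves \eqref{eq:one}.

\medskip\noindent\emph{The iteration.} Newton's map is $N_\lambda(x)=\exp_x(-P_xT_\lambda^{-1}G)$, where $G=(G_1,G_2)$. As $\lambda\to0$ it converges in $C^1$, on the disc $r\le R$, to $N_0(x)=x-T_0^{-1}G$. Wherever $\zeta'(t)=0$, the map $N_0$ is given in the coordinates $(t,x_2)$ by
\begin{equation}\label{eq:N0}
t^+=\delta-3\delta\,\zeta(t)\chi(x),\qquad x_2^+=\sigma\big[\psi(t)+\psi'(t)(t^+-t)\big].
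\end{equation}
In these coordinates let
\[
z_1=(\delta,-8\sigma\delta^2),\qquad z_2=(-2\delta,-5\sigma\delta^2).
\]
For small $\delta$ we have $\chi=0$ near $z_2$, and $\zeta\chi=1$ near the half-line $t=\delta$, $x_2\le-8\sigma\delta^2$. By \eqref{eq:N0}, $N_0(z_2)=z_1$ and $N_0$ maps the half-line to $z_2$. The same formulas show that $N_0^2\equiv z_2$ on a small closed disc $U$ around $z_2$. We take $U$ disjoint from $N_0(U)$.

Let $W=\{\|x\|\le R,\ |t|\ge w\}$, a compact set containing $p_0$. On $W$ we have $t^+=\delta$ and $x_2^+=O(\sigma)$. Convexity gives $\psi(t)-t\psi'(t)\le-w^2$ for $|t|\ge w$. Hence
\[
x_2^+\le\sigma\big(-w^2+\delta\max|\psi'|\big)\le-8\sigma\delta^2 .
\]
So $\|N_0\|<2c$ and $N_0^2\equiv z_2$ on $W$. In particular $\beta=\|N_0(0)\|\le f(0)$, which completes (i).

For small $\lambda$, the map $N_\lambda^2$ sends $W\cup U$ into $U$ and is a contraction on $U$, while $N_\lambda(U)\cap U=\emptyset$. Hence every point of $W$ is attracted to a single cycle of period two. The complement of $W$ in the ball has relative volume $O(w/R)$, which proves (ii).

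For $n>2$, take the product with the Euclidean space $\mathbb R^{n-2}$ and the field $X\oplus\mathrm{id}$. The radial derivative of $B_x$ is still bounded by $L$ and vanishes for $\|x\|\le c/2$, and the first step sends the new coordinates to zero.

\medskip\noindent\emph{The torus.} In a flat $2$-torus choose disjoint closed discs of radii $2R_k$, $k\ge2$. In the $k$-th disc carry out the construction with
\[
f_k(t)=R_k/k^2-t+t^2/(2R_k),\qquad0\le t<R_k .
\]
Take $\lambda$ so small that the change of metric has $C^k$ norm at most $2^{-k}\eta$ and that the geodesics used by the iteration stay in the disc. The sum of these changes is smooth, and it is as small as we wish in $C^\infty$. Given $\varepsilon\in(0,1)$, take $k\ge1/\varepsilon$. The $k$-th field satisfies \eqref{eq:hyp} with $\tau=\varepsilon R_k$, but Newton's method from its base point does not converge. Products with flat tori give the higher dimensions.\qed

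\subsection{Proof of Theorem~\ref{th:orth}}
Let $\phi$ be smooth and nondecreasing, with $\phi=0$ on $(-\infty,1/2]$, $\phi(s)=s$ near $s=1$, and $\phi=2$ on $[2,\infty)$. Use cylindrical coordinates $(x,y,\varphi)$ on $\mathbb R^3$, where $y\ge0$ is the distance to the $x$-axis. For large $k$ put
\[
g=dx^2+dy^2+J^2d\varphi^2,\qquad J=y\,e^{k\phi(xy)},\qquad
X_0=\grad\tfrac12(y^2-x^2)=-x\partial_x+y\partial_y .
\]
The metric is Euclidean where $xy<1/2$ and dominates the Euclidean metric everywhere. So it is smooth and complete.

The geodesics from a point of the axis are the Euclidean rays, and the frame $(\partial_x,\partial_y,J^{-1}\partial_\varphi)$ is parallel along them. Since $X_0(xy)=0$, in this frame
\[
\nabla X_0=\diag(-1,1,X_0\log J)=\diag(-1,1,1).
\]
Thus $\nabla X_0$ is orthogonal, and it is parallel along every geodesic issuing from the axis. Newton's step for $X_0$ is $-x\partial_x-y\partial_y$.

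We now find a geodesic that is reflected near $xy=1$. Let $\gamma=(z,\varphi)$, with $z=(x,y)$, be the unit speed geodesic with $z(0)=(1,1)$, $\dot z(0)=0$, $\varphi(0)=0$ and $\dot\varphi(0)>0$. Clairaut's relation gives $J^2\dot\varphi=e^k$. With $v=e^k/J$ we have
\[
\|\dot z\|^2+v^2=1,\qquad\ddot z=v^2\big[k\phi'(xy)\,(y,x)+(0,1/y)\big].
\]
The function $z$ is even and $\varphi$ is odd. Write $z(t)=(1,1)+\xi(kt)/k$. As $k\to\infty$, $\xi$ converges in $C^1$ on bounded intervals to the solution of
\[
\xi''=e^{-2(\xi_1+\xi_2)}(1,1),\qquad\xi(0)=\xi'(0)=0,
\]
whose velocity tends to $u=(1,1)/\sqrt2$ at infinity. For $t\ge0$ both components of $\dot z$ are nondecreasing, and $\|\dot z\|\le1$. It follows that $\dot z(t)\to u$ for every $t>0$. Hence $z(\sqrt2)\to(2,2)$ and $v(\sqrt2)\to0$.

Let $q_\pm=\gamma(\pm\sqrt2)$. The vectors $w_\pm=\mp2\sqrt2\,\dot\gamma(\pm\sqrt2)$ satisfy $\exp_{q_\pm}w_\pm=q_\mp$. By the limits just found, they differ from Newton's steps for $X_0$ at $q_\pm$ by $o(1)$.

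Where $xy>2$ the metric is flat, being $dx^2+dy^2+y^2d\vartheta^2$ with $\vartheta=e^{2k}\varphi$. The angle $\varphi(\sqrt2)=e^{-k}\int_0^{\sqrt2}v^2dt$ lies between $ce^{-k}/k$ and $\sqrt2e^{-k}$, for some $c>0$. So the $\vartheta$-separation of $q_+$ and $q_-$ tends to infinity, both ways round the axis. For large $k$, the balls $B(q_\pm,1/2)$ are therefore disjoint and isometric to Euclidean balls.

On each of them add to $X_0$ the gradient of a linear function times a fixed cutoff that equals $1$ near the centre. This leaves the derivative at $q_\pm$ unchanged. Choose the linear functions so that Newton's steps become exactly $w_\pm$. Their coefficients are $o(1)$, so the perturbation $Z$ satisfies $\max\|\nabla^2Z\|=o(1)$. The field $X_0+Z$ has the Newton cycle $\{q_+,q_-\}$. At the origin it vanishes and satisfies \eqref{eq:radL} with $L=o(1)$, while $d(0,q_\pm)<3$. This proves (i).

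For (ii), let $p_0$ be the point $x=-a$ of the axis, with $a$ large. The ball $B(p_0,a/2)$ is Euclidean, and Newton's step at $p_0$ is the segment ending at the origin. Add a third perturbation of the same type, supported in this ball, so that the step becomes the segment ending at $q_+$. Its linear function has norm at most $3$, so its second covariant derivative is $O(a^{-2})$. Then \eqref{eq:radL} holds at $p_0$ with $L=O(a^{-2})+o(1)$, and $\beta\le a+3$. Taking first $a$ and then $k$ large gives $L\beta\le\eta$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Special cases}\label{sec:spec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In the two corollaries below, $\M$ and $\varepsilon$ are as in Theorem~\ref{th:main} and its proof, and $\nabla X(p_0)$ is nonsingular.

\subsection{Under Lipschitz's condition}
\begin{corollary}\label{co:lip}
Let $L>0$, let $X$ be $C^1$ on $B(p_0,1/L)$, and assume that $\|B_x-I\|\le L\|x\|$ for $\|x\|<1/L$.
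\begin{itemize}
\item[(i)] If $L\beta\le\varepsilon^2$, then Newton's method converges to one and the same zero from every point of $B[p_0,\varepsilon^2/L]$.
\item[(ii)] If $\M$ has constant curvature $\kappa\neq0$, so that $\varepsilon$ is an absolute constant, then
\[
L\ge\varepsilon\sqrt{|\kappa|\cond\nabla X(p_0)} .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Take $\tau=\varepsilon/L$. Item (i) follows from Theorem~\ref{th:main}, and item (ii) from Proposition~\ref{pr:hidden} and \eqref{eq:cond}.
\end{proof}

Item (ii) applies all the more to the Lipschitz conditions with two or three pieces. It shows a limit of affine invariance on curved spaces. In Euclidean space a linear field admits every $L>0$, however ill conditioned it is. On the unit sphere, the robust radius $(1-2L\beta)/(4L)$ of \cite{BF} is at most a constant times $(\cond\nabla X(p_0))^{-1/2}$.

\subsection{Under Smale's condition}
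Let $\M$ and $X$ be analytic, with $X$ defined on all of $\M$. Denote by $\nabla_e^k\nabla X$ the $k$-th covariant derivative at $t=0$ of $\nabla X$ along $t\mapsto\exp_{p_0}(te)$. The next point estimate involves only these derivatives, and not the full multilinear maps used in \cite{ABM,BF,DPM}.

\begin{corollary}
Let $\gamma>0$ and assume that $\|A^{-1}\nabla_e^k\nabla X\|\le(k+1)!\,\gamma^k$ for all $k\ge1$ and all unit vectors $e\in V$. If $\beta\gamma\le\varepsilon^2/3$, then Newton's method converges to one and the same zero from every point of $B[p_0,\varepsilon^2/(3\gamma)]$.
\end{corollary}
\begin{proof}
The analytic function $t\mapsto B_{te}$ equals its Taylor series for $0\le t<1/\gamma$. Hence
\[
\|B_x-I\|\le(1-\gamma\|x\|)^{-2}-1\le3\gamma\|x\|\qquad\text{for }\gamma\|x\|\le1/10 .
\]
Apply Theorem~\ref{th:main} with $\tau=\varepsilon/(3\gamma)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
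\section{Final remark}\label{sec:final}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
For $f(t)=\beta-t+Lt^2/2$ with $L\beta<1/6$, item (ii) of Theorem~\ref{th:all} applies with $r=1/(3L)$. So for smooth fields on any manifold, one piece certifies the zero, its local uniqueness and the convergence of Newton's flow. What can fail is the replacement of the flow by geodesic steps.

We have not sought the best constant in Theorem~\ref{th:main}, and we do not know whether it must depend on the rank. Nor have we characterized the manifolds on which one piece suffices. In particular, our results leave open the case of general compact homogeneous spaces, such as Stiefel manifolds.

\end{document}
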